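# A sum-of-squares identity for linear regression with the norm-ratio agreement loss

Claude

*Autonomous unpublished manuscript*

**Abstract**: Tyralis and Papacharalampous found the linear model that minimizes $L_{\mathrm{NR}_2}$, their norm-ratio variant of Willmott's index of agreement loss $L_W$. Their proof classifies the stationary points of a function of two variables. We replace it with one identity, which writes the loss of every line as the claimed minimum plus two squares with nonnegative weights. The identity is obtained by expanding two squared distances and subtracting. It gives the minimum value, global optimality and uniqueness together, without derivatives, limits or an auxiliary norm inequality. It also covers zero correlation and several predictors. We add a short algebraic proof of the constant-model results for both losses, and an explicit rate at which the squared error, $L_{\mathrm{NR}_2}$ and $L_W$ estimates approach one another as the correlation tends to 1.

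**Keywords**: extremum estimation; index of agreement; linear model; loss function; reduced major axis; sum of squares

## 1. Introduction

A performance metric that is optimized during calibration defines an estimator, and one would like to know what that estimator returns. Willmott's [1] index of agreement is a widely used metric of this kind. For predictions $\boldsymbol z$ and observations $\boldsymbol y$ in $\mathbb R^n$, one minus the index is the loss

$$L_W(\boldsymbol z,\boldsymbol y):=\frac{\sum_{i=1}^n(z_i-y_i)^2}{\sum_{i=1}^n\big(|z_i-\mu(\boldsymbol y)|+|y_i-\mu(\boldsymbol y)|\big)^2}\tag{1.1}$$

where $\mu(\boldsymbol y)$ is the sample mean. Tyralis and Papacharalampous [2] analyzed $L_W$ and introduced the norm-ratio loss

$$L_{\mathrm{NR}_2}(\boldsymbol z,\boldsymbol y):=\frac{\|\boldsymbol z-\boldsymbol y\|^2}{\big(\|\boldsymbol z-\mu(\boldsymbol y)\mathbf 1\|+\|\boldsymbol y-\mu(\boldsymbol y)\mathbf 1\|\big)^2}\tag{1.2}$$

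where $\|\cdot\|$ is the Euclidean norm. Their main theorem gives, in closed form, the line $\boldsymbol z=a\boldsymbol x+b\mathbf 1$ that minimizes $L_{\mathrm{NR}_2}$. It also gives the minimum, $(1-|\rho|)/2$, where $\rho$ is the correlation of $\boldsymbol x$ and $\boldsymbol y$.

To our knowledge, the only proof in the literature is the original one ([2], Proof D.7, eqs. (D.72)–(D.158)). It computes two partial derivatives, follows two branches of a stationarity equation, and treats several sign cases within each branch. This paper contributes the following:

(i) We prove the theorem from a single identity, eq. (3.7). The whole argument is Proof B.3, which has three displayed equations and uses no other result.

(ii) We rederive the constant-model results of [2] for both losses from one scalar identity.

(iii) We describe all minimizers when $\rho=0$, a case that the formula in [2] leaves undefined, and we extend the theorem to several predictors.

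(iv) We bound the distance between the $L_W$ and $L_{\mathrm{NR}_2}$ fits. Their convergence at high correlation was observed numerically in [2].

Section 2 sets up the problem and describes related work. Section 3 states the results and Section 4 illustrates them. Section 5 compares our argument with other routes to the theorem, and Section 6 concludes. Notation is collected in Appendix A and the proofs in Appendix B.

## 2. Theoretical background

### 2.1 The estimation problem

An extremum estimator [3] selects the parameters whose predictions have the smallest loss. We consider the constant model $\boldsymbol z=\theta\mathbf 1$ and the linear model $\boldsymbol z=a\boldsymbol x+b\mathbf 1$. With $\boldsymbol y_c$ denoting the centered observations, we write throughout

$$\boldsymbol u:=\boldsymbol z-\mu(\boldsymbol y)\mathbf 1,\qquad r:=\|\boldsymbol u\|,\qquad s:=\|\boldsymbol y_c\|\tag{2.1}$$

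The two losses then read

$$L_W(\boldsymbol z,\boldsymbol y)=\frac{\|\boldsymbol u-\boldsymbol y_c\|^2}{\big\||\boldsymbol u|+|\boldsymbol y_c|\big\|^2},\qquad L_{\mathrm{NR}_2}(\boldsymbol z,\boldsymbol y)=\frac{\|\boldsymbol u-\boldsymbol y_c\|^2}{(r+s)^2}\tag{2.2}$$

They are defined unless $\boldsymbol u=\boldsymbol y_c=\mathbf 0$. In particular, they are defined for every $\boldsymbol z$ when $\boldsymbol y$ is non-constant.

### 2.2 Related estimators and inequalities

The optimal line of [2] is the classical reduced major axis [4]. The same line maximizes Lin's [5] concordance correlation coefficient ([6], [7]), and it also results from minimizing the Kling-Gupta loss [8]. Kim et al. ([7], Remark 2) point out that the least squares prediction is this line shrunk toward the mean by the factor $|\rho|$. Our first step, eq. (B.3), is that known relation written with inner products.

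The closest general result on the ratio in eq. (1.2) is the inequality of Dunkl and Williams [9]. For nonzero vectors in an inner product space it states that

$$\left\|\frac{\boldsymbol u}{\|\boldsymbol u\|}-\frac{\boldsymbol v}{\|\boldsymbol v\|}\right\|\le\frac{2\|\boldsymbol u-\boldsymbol v\|}{\|\boldsymbol u\|+\|\boldsymbol v\|}\tag{2.3}$$

None of these results is assumed in our proofs. We return to them in Section 5.

## 3. Estimation with the agreement losses

### 3.1 Bounds and invariance

Both losses are unchanged when $\boldsymbol z$ and $\boldsymbol y$ are shifted by a common constant or multiplied by a common nonzero constant. Wherever they are defined, they satisfy (Proof B.1)

$$0\le L_{\mathrm{NR}_2}(\boldsymbol z,\boldsymbol y)\le L_W(\boldsymbol z,\boldsymbol y)\le1\tag{3.1}$$

### 3.2 The constant model

Let $\boldsymbol y$ be non-constant. For either loss, the minimizers over $\boldsymbol z=\theta\mathbf 1$, $\theta\in\mathbb R$, are exactly ([2]; Proof B.2)

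$$\hat\theta_\pm=\mu(\boldsymbol y)\pm\sigma(\boldsymbol y)\tag{3.2}$$

The minimum values are

$$L_W(\hat\theta_\pm\mathbf 1,\boldsymbol y)=\frac{\sigma(\boldsymbol y)}{\sigma(\boldsymbol y)+\mathrm{mad}(\boldsymbol y)},\qquad L_{\mathrm{NR}_2}(\hat\theta_\pm\mathbf 1,\boldsymbol y)=\frac12\tag{3.3}$$

For independent copies of a random variable $\underline y$ with distribution $F$ and finite variance, the statistics $\hat\theta_\pm$ converge in probability to $\mathbb E_F[\underline y]\pm\mathbb V_F^{1/2}[\underline y]$.

### 3.3 The linear model

#### *3.3.1 The main theorem*

Let $\boldsymbol x$ and $\boldsymbol y$ be non-constant, so that $\rho:=\rho(\boldsymbol x,\boldsymbol y)$ is defined. Put $R:=|\rho|$ and

$$\hat a:=\operatorname{sign}(\rho)\frac{\|\boldsymbol y_c\|}{\|\boldsymbol x_c\|},\qquad\hat b:=\mu(\boldsymbol y)-\hat a\mu(\boldsymbol x),\qquad\hat{\boldsymbol z}:=\hat a\boldsymbol x+\hat b\mathbf 1\tag{3.4}$$

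with the convention $\operatorname{sign}(0)=1$. Proof B.3 establishes the following three statements. For $\rho\ne0$, the first two are the theorem of [2] (eqs. (3.19) and (3.20) there).

(i) The global minimum is attained at $(\hat a,\hat b)$, and

$$\min_{(a,b)\in\mathbb R^2}L_{\mathrm{NR}_2}(a\boldsymbol x+b\mathbf 1,\boldsymbol y)=\frac{1-|\rho|}{2}\tag{3.5}$$

(ii) If $\rho\ne0$, there is no other minimizer.

(iii) If $\rho=0$, the minimizers form the ellipse

$$a^2\sigma^2(\boldsymbol x)+\big(a\mu(\boldsymbol x)+b-\mu(\boldsymbol y)\big)^2=\sigma^2(\boldsymbol y)\tag{3.6}$$

#### *3.3.2 The identity*

All three statements are read off from the following identity, which holds for every $\boldsymbol z=a\boldsymbol x+b\mathbf 1$:

$$\boxed{\;L_{\mathrm{NR}_2}(\boldsymbol z,\boldsymbol y)=\frac{1-R}{2}+R\left(\frac{\|\boldsymbol z-\hat{\boldsymbol z}\|}{r+s}\right)^2+\frac{1-R}{2}\left(\frac{r-s}{r+s}\right)^2\;}\tag{3.7}$$

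The first square penalizes distance from the line $\hat{\boldsymbol z}$. The second penalizes a mismatch between the spreads of the predictions and the observations about $\mu(\boldsymbol y)$. Both vanish at $\boldsymbol z=\hat{\boldsymbol z}$.

#### *3.3.3 Several predictors*

Let $\boldsymbol z$ range over the span of $\mathbf 1,\boldsymbol x_1,\dots,\boldsymbol x_k$, and let $\boldsymbol p$ be the orthogonal projection of $\boldsymbol y_c$ onto this span. Suppose that $\boldsymbol p\ne\mathbf 0$. Then eq. (3.7) holds with

$$R:=\|\boldsymbol p\|/s,\qquad\hat{\boldsymbol z}:=\mu(\boldsymbol y)\mathbf 1+\boldsymbol p/R\tag{3.8}$$

Here $R$ is the multiple correlation coefficient. The vector $\hat{\boldsymbol z}$ is the unique optimal prediction, and its loss is $(1-R)/2$ (Proof B.4).

### 3.4 Comparison of the three estimators

Return to one predictor and suppose that $R\ge1/2$. Then $L_W$ attains its minimum over the linear model. If $\boldsymbol z=a\boldsymbol x+b\mathbf 1$ is any minimizer of $L_W$, or is the least squares line, then (Proof B.5)

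$$\|\boldsymbol z-\hat{\boldsymbol z}\|\le4(1-R)\|\boldsymbol y_c\|\tag{3.9}$$

In terms of the parameters,

$$|a-\hat a|\le4(1-R)\frac{\sigma(\boldsymbol y)}{\sigma(\boldsymbol x)},\qquad|b-\hat b|\le4(1-R)\sigma(\boldsymbol y)\left(1+\frac{|\mu(\boldsymbol x)|}{\sigma(\boldsymbol x)}\right)\tag{3.10}$$

On standardized data, the three estimates therefore differ by $O(1-|\rho|)$.

## 4. Applications

### 4.1 A three-point example

Take $\boldsymbol x=(-1,0,1)^{\mathrm T}$ and $\boldsymbol y=(-1,1,0)^{\mathrm T}$. Then $R=1/2$ and $\hat{\boldsymbol z}=\boldsymbol x$, whose $L_{\mathrm{NR}_2}$ loss is $2/8=1/4$. The least squares line is $\boldsymbol x/2$, and eq. (1.2) gives it the loss $1/3$. Eq. (3.7) splits this value as $1/4+1/18+1/36$.

### 4.2 A linear signal with increasing slope

The simulations in Section 4.2 of [2] generate $\boldsymbol y=a_0\mathbf 1+a_1\boldsymbol x+\boldsymbol\varepsilon$ for increasing values of $a_1$. Hold $\boldsymbol x$ and $\boldsymbol\varepsilon$ fixed and let $a_1\to\infty$, so that $\sigma(\boldsymbol y)\to\infty$. The least squares residual $\boldsymbol e$ does not depend on $a_1$, and $\sigma^2(\boldsymbol e)=(1-R^2)\sigma^2(\boldsymbol y)$. Hence $R\to1$ and

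$$(1-R)\sigma(\boldsymbol y)\le\sigma^2(\boldsymbol e)/\sigma(\boldsymbol y)\to0\tag{4.1}$$

By eq. (3.10), the differences between the three estimates tend to zero even without standardization.

## 5. Discussion

Most of the work in the proof of [2] goes into excluding other stationary points and passing from stationarity to global optimality. Eq. (3.7) compares every line directly with the optimal one, so neither task arises.

Two other routes to the theorem can be assembled from the results in Section 2.2, although we have not seen either written out.

(i) For $\boldsymbol u\ne\mathbf 0$, eq. (2.3) gives $L_{\mathrm{NR}_2}\ge(1-\cos\varphi)/2$, where $\varphi$ is the angle between $\boldsymbol u$ and $\boldsymbol y_c$. A self-contained proof along these lines must establish eq. (2.3), bound $\cos\varphi$ by $R$, treat $\boldsymbol u=\mathbf 0$ separately, and trace the equality cases of both bounds to obtain uniqueness.

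(ii) One minus the sample concordance correlation coefficient equals $\|\boldsymbol z-\boldsymbol y\|^2/(r^2+s^2)$. One can therefore combine Theorem 1 of [7], which maximizes that coefficient, with $2(r^2+s^2)\ge(r+s)^2$. This leaves the optimization over lines to the cited theorem.

Our argument never normalizes $\boldsymbol u$ and does not optimize direction and length separately. It needs no equality case beyond the vanishing of a square, and even the bound $R\le1$ comes out of the same computation. It also yields the result that route (ii) imports: dividing eq. (B.4) by $r^2+s^2$ shows that the concordance correlation coefficient equals $R-R\|\boldsymbol z-\hat{\boldsymbol z}\|^2/(r^2+s^2)$.

The technique is the familiar completion of squares from least squares theory. What we add is the choice of $\hat{\boldsymbol z}$ as the center. Because $\hat{\boldsymbol z}$ and $\boldsymbol y$ are equally far from $\mu(\boldsymbol y)\mathbf 1$, the remainder is a multiple of $r^2+s^2$, which can be compared directly with the denominator $(r+s)^2$.

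## 6. Conclusions

The closed-form $L_{\mathrm{NR}_2}$ regression of [2], including global optimality and uniqueness, follows from subtracting two expansions of a squared distance. The resulting identity also settles the uncorrelated case, extends to several predictors, and locates the $L_W$ estimate to within $O(1-|\rho|)$ on standardized data. We have not addressed the question, raised in [2], of a closed form for the $L_W$ line itself.

## Appendix A Notation

Vectors lie in $\mathbb R^n$, $\mathbf 1$ is the vector of ones, and $|\boldsymbol v|$ is taken element-wise. We write $\langle\boldsymbol v,\boldsymbol w\rangle=\sum_iv_iw_i$ and $\|\boldsymbol v\|^2=\langle\boldsymbol v,\boldsymbol v\rangle$. The sample mean and the centered vector are

$$\mu(\boldsymbol v):=\langle\boldsymbol v,\mathbf 1\rangle/n,\qquad\boldsymbol v_c:=\boldsymbol v-\mu(\boldsymbol v)\mathbf 1\tag{A.1}$$

so that $\langle\boldsymbol v_c,\mathbf 1\rangle=0$. The standard deviation, mean absolute deviation and correlation are

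$$\sigma(\boldsymbol v):=\frac{\|\boldsymbol v_c\|}{\sqrt n},\qquad\mathrm{mad}(\boldsymbol v):=\mu(|\boldsymbol v_c|),\qquad\rho(\boldsymbol x,\boldsymbol y):=\frac{\langle\boldsymbol x_c,\boldsymbol y_c\rangle}{\|\boldsymbol x_c\|\,\|\boldsymbol y_c\|}\tag{A.2}$$

## Appendix B Proofs

**Proof B.1** (Bounds and invariance, essentially as in [2]): In eq. (2.2), a common shift changes neither $\boldsymbol u$ nor $\boldsymbol y_c$. A common factor $c\ne0$ multiplies each numerator and denominator by $c^2$. The scalar and Euclidean triangle inequalities give $\|\boldsymbol u-\boldsymbol y_c\|\le\big\||\boldsymbol u|+|\boldsymbol y_c|\big\|\le r+s$, and eq. (3.1) follows. ■

**Proof B.2** (The constant model): Let $t=|\theta-\mu(\boldsymbol y)|$ and $\sigma=\sigma(\boldsymbol y)$. Put $m=\mathrm{mad}(\boldsymbol y)$ for $L_W$ and $m=\sigma$ for $L_{\mathrm{NR}_2}$. Both $\sigma$ and $m$ are positive. Since $\boldsymbol u$ is a multiple of $\mathbf 1$, it is orthogonal to $\boldsymbol y_c$. Expanding eq. (2.2) gives, for either loss,

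$$L(\theta\mathbf 1,\boldsymbol y)=\frac{t^2+\sigma^2}{t^2+\sigma^2+2tm}\tag{B.1}$$

Therefore

$$L(\theta\mathbf 1,\boldsymbol y)-\frac{\sigma}{\sigma+m}=\frac{m(t-\sigma)^2}{(\sigma+m)(t^2+\sigma^2+2tm)}\tag{B.2}$$

The right side is nonnegative and vanishes exactly when $t=\sigma$. This proves eqs. (3.2) and (3.3). The statistics $\hat\theta_\pm$ are continuous functions of the first two sample moments, so their convergence follows from the law of large numbers. ■

**Proof B.3** (The main theorem): Let $\boldsymbol w:=\hat{\boldsymbol z}-\mu(\boldsymbol y)\mathbf 1=\hat a\boldsymbol x_c$, so that $\|\boldsymbol w\|=s>0$. For $\boldsymbol z=a\boldsymbol x+b\mathbf 1$, the vector $\boldsymbol u$ is $a\boldsymbol x_c$ plus a multiple of $\mathbf 1$. Centered vectors are orthogonal to $\mathbf 1$, and $R\hat a=\rho s/\|\boldsymbol x_c\|$, so

$$\langle\boldsymbol u,\boldsymbol y_c\rangle=a\rho\|\boldsymbol x_c\|s=R\langle\boldsymbol u,\boldsymbol w\rangle\tag{B.3}$$

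Now expand

$$\|\boldsymbol z-\boldsymbol y\|^2=r^2+s^2-2\langle\boldsymbol u,\boldsymbol y_c\rangle,\qquad\|\boldsymbol z-\hat{\boldsymbol z}\|^2=r^2+s^2-2\langle\boldsymbol u,\boldsymbol w\rangle$$

and subtract $R$ times the second equation from the first. By eq. (B.3), the inner products cancel:

$$\|\boldsymbol z-\boldsymbol y\|^2=R\|\boldsymbol z-\hat{\boldsymbol z}\|^2+(1-R)(r^2+s^2)\tag{B.4}$$

Taking $\boldsymbol z=\hat{\boldsymbol z}$ shows that $R\le1$. Substituting $r^2+s^2=\tfrac12(r+s)^2+\tfrac12(r-s)^2$ and dividing by $(r+s)^2$ gives eq. (3.7).

The last two terms of eq. (3.7) are nonnegative, and both vanish at $\boldsymbol z=\hat{\boldsymbol z}$, where $r=s$. This proves (i). If $R>0$, a minimizer must have $\boldsymbol z=\hat{\boldsymbol z}$, and hence $(a,b)=(\hat a,\hat b)$ because $\boldsymbol x$ is non-constant. This proves (ii). If $R=0$, the minimizers are exactly the lines with $r=s$. The left side of eq. (3.6) is $r^2/n$ and its right side is $s^2/n$, which proves (iii). ■

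**Proof B.4** (Several predictors): Put $\boldsymbol w=\boldsymbol p/R$, so that $\|\boldsymbol w\|=s$. The vector $\boldsymbol u$ lies in the span, and therefore $\langle\boldsymbol u,\boldsymbol y_c\rangle=\langle\boldsymbol u,\boldsymbol p\rangle=R\langle\boldsymbol u,\boldsymbol w\rangle$. With this in place of eq. (B.3), Proof B.3 gives eq. (3.7), the minimum value and the uniqueness of $\hat{\boldsymbol z}$. ■

**Proof B.5** (Comparison of the estimators): At $\boldsymbol z=\hat{\boldsymbol z}$, eq. (B.3) gives $\langle\boldsymbol w,\boldsymbol y_c\rangle=Rs^2$. Since $|\boldsymbol w|+|\boldsymbol y_c|\ge|\boldsymbol w+\boldsymbol y_c|$ element-wise,

$$L_W(\hat{\boldsymbol z},\boldsymbol y)\le\frac{\|\boldsymbol w-\boldsymbol y_c\|^2}{\|\boldsymbol w+\boldsymbol y_c\|^2}=\frac{1-R}{1+R}\tag{B.5}$$

Let $K$ be the set of vectors $\boldsymbol z=a\boldsymbol x+b\mathbf 1$ with $L_W(\boldsymbol z,\boldsymbol y)\le L_W(\hat{\boldsymbol z},\boldsymbol y)$. For $\boldsymbol z\in K$, put $D=\|\boldsymbol z-\hat{\boldsymbol z}\|$. By eqs. (3.7), (3.1) and (B.5),

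$$\frac{RD^2}{(r+s)^2}\le\frac{1-R}{1+R}-\frac{1-R}{2}=\frac{(1-R)^2}{2(1+R)}\tag{B.6}$$

As $2R(1+R)>1$ and $r\le D+s$, we obtain $D\le(1-R)(D+2s)$. Hence $D\le2(1-R)s/R\le4(1-R)s$.

Thus $K$ is bounded. It contains $\hat{\boldsymbol z}$, and it is closed because $L_W(\cdot,\boldsymbol y)$ is continuous. So $L_W$ attains its minimum over the model, and every minimizer lies in $K$ and satisfies eq. (3.9). The least squares line is $\mu(\boldsymbol y)\mathbf 1+R\boldsymbol w$, for which $D=(1-R)s$.

Finally, put $\delta=\mu(\boldsymbol z)-\mu(\boldsymbol y)$. Then

$$D^2/n=(a-\hat a)^2\sigma^2(\boldsymbol x)+\delta^2,\qquad b-\hat b=\delta-(a-\hat a)\mu(\boldsymbol x)\tag{B.7}$$

so eq. (3.9) implies eq. (3.10). ■
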